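# A short proof of multiplier bootstrap rates for high-dimensional MANOVA, with corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Sakhanenko (2023) state five bounds on the Kolmogorov distance between a max-type MANOVA statistic and its Gaussian multiplier bootstrap. One short argument is given for four of them. It allows singular covariances and invokes no high-dimensional central limit theorem. The bounds for bounded and sub-Gaussian data hold with high probability, with a constant that necessarily depends on a ratio of standard deviations. The bound under polynomial moments holds in expectation. So does the sub-exponential bound, provided the sparsity parameter is at least one and either there are at least $n$ contrasts or the tail parameter is at most $\sqrt n/(\log n)^{5/2}$. Counterexamples show that this bound needs a restriction and that the remaining bound is false.

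*Keywords:* Bootstrap, MANOVA, singular covariance

## 1. Introduction

Let $V_{k,i}\in\mathbb R^p$, $k=1,\dots,K$, $i=1,\dots,n$, be independent observations with group means $\mu_k$. Put $d=Kp$. Stack the means into $\mu\in\mathbb R^d$ and the vectors $V_{k,i}-\mu_k$ into $X_i\in\mathbb R^d$. For $d\times d$ matrices $A^{(1)},\dots,A^{(L)}$ and i.i.d. $N(0,1)$ multipliers $e_i$ independent of the data, define

$$T_n=\max_{l,j}\frac1{\sqrt n}\sum_{i=1}^n[A^{(l)}(X_i+\mu)]_j,\qquad T_n^e=\max_{l,j}\frac1{\sqrt n}\sum_{i=1}^ne_i[A^{(l)}(X_i-\bar X)]_j .$$

Chakraborty and Sakhanenko (2023), henceforth CS, reject $H_0:\mu_1=\dots=\mu_K$ when $T_n\ge Q_\alpha$, the $(1-\alpha)$-quantile of $T_n^e$ given the data. Write $T_n^0$ for $T_n$ with $\mu=0$, and $P_e,E_e$ for probability and expectation given the data. Their main theoretical result, Theorem 2, lists five bounds on

$$KD=\sup_u|P(T_n^0\le u)-P_e(T_n^e\le u)|.$$

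That theorem is not true exactly as printed. We prove its first, second and fifth bounds, showing the dependence of the first two on the scale of the data. We prove the fourth under the restriction given in the abstract, and we disprove the third. Since $KD$ is random, the bounds hold with high probability or in expectation, as in the results that CS quote.

CS derive their theorem from Chernozhukov et al. (2021) and Koike (2020). The former requires a nonsingular covariance matrix, which the MANOVA constraint rules out. Rates near $n^{-1/2}$ for arbitrary covariances came later, in Chernozhukov et al. (2026), Lopes and Masini (2026), and He and Cheng (2026). We borrow several of their ideas but assume none of their theorems.

The proof is short for two reasons. First, the rates of CS leave room for a factor $\sqrt{\log n}$, and then a single interpolation with one smoothing parameter covers all the tail conditions. Second, an identity involving the Mills ratio shows that the bootstrap distribution function concentrates around its mean. The same interpolation handles that mean, so no comparison of Gaussian laws is needed.

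Section 2 describes the results, and Section 3 relates the argument to earlier ones. Section 4 gives the counterexamples and Section 5 concludes. The precise bounds and all other proofs are in the appendices.

## 2. Main results

We use the conditions of CS on the matrices. For all $l$ and $j$:

- (A1) $\sum_m|A^{(l)}_{jm}|\le s$;
- (A2) $\sum_{k=1}^KA^{(l)}_{j,m+(k-1)p}=0$ for $m=1,\dots,p$;
- (A3) $n^{-1}\sum_i\operatorname{Var}[A^{(l)}X_i]_j\ge b>0$.

Condition (A2) gives $A^{(l)}\mu=0$ under $H_0$. In particular, it makes every $A^{(l)}$ singular. Throughout, $N=Ld\ge2$, $n\ge2$ and $\Lambda=\log(eN)$, so that $\Lambda\le3\log(Ld)$.

**Theorem 1.** *Assume (A1)–(A3) with $b$ fixed. Suppose that the conditions of one part of Theorem 2 in Appendix A hold and that its bound tends to zero. Then $P(T_n\ge Q_\alpha)\to\alpha$ under $H_0$. If $\liminf_n\max_{l,j}[A^{(l)}\mu]_j>0$, then $P(T_n\ge Q_\alpha)\to1$.*

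CS ask only for a nonzero contrast, but the sign matters. If $K=2$, $p=1$, $L=1$ and both rows are $(1,-1)$, the test cannot detect $\mu_1<\mu_2$.

When $s$, the variances and the moment parameters stay bounded, Theorem 1 permits $\log N$ to be

- $o(n^{1/3}(\log n)^{-2/3})$ for bounded or sub-Gaussian data;
- $o(n^{1/5})$ for sub-exponential data;
- $o(\min\{n^{1/5},n^{(q-2)/(3q-2)}\})$ when the coordinates have four moments and their maximum has $q>2$ moments.

The five bounds of CS correspond to our statements as follows.

| Bound of CS | Conditions | Outcome |
|---|---|---|
| First | (E1) | Theorem 2(i) |
| Second | (M$\sigma$), (E$\psi_2\sigma$) | Theorem 2(i), without (M$\sigma$) and without its second term |
| Third | (M$\sigma$), (E3$\sigma$) | False, Section 4.1 |
| Fourth | (M), (E$\psi_1$) | Theorem 2(iii); false without a restriction, Section 4.3 |
| Fifth | (M), (E3) | Theorem 2(ii), with a constant free of $q$ |

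## 3. Connection with other proofs

### 3.1. Gaussian approximation

Chernozhukov et al. (2026) and He and Cheng (2026) obtain the sharp rate for bounded summands, which is stronger than Proposition 1(a) below. The first version of the former paper had a square root of a logarithm, as we do. Their sharp proofs perturb the test function by an entropy term and split the interpolation into several ranges. Lopes and Masini (2026) treat i.i.d. data by induction on the sample size and get a larger power of $\Lambda$. Our proof has no entropy perturbation, preliminary Gaussian stage or induction.

The following ingredients come from earlier work.

- The interpolation path is due to Aronow and Lopatto (2026). The logistic smoothing appears in Gao and Zhang (2026) and Chernozhukov et al. (2026).
- Lemma 1 is a smooth version of the direct anti-concentration bounds of Aronow and Lopatto, Chernozhukov et al. (2026), and He and Cheng.
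- The form $J$ and the variational argument of Lemma 2 are found in Lopes and Masini and in He and Cheng. The former adapt a technique of Barthe and Cordero-Erausquin (2013).
- The decomposition in Lemma 3 and the use of normal sectors at pairs of faces occur in He and Cheng. The geometry goes back to Nazarov (2003).
- The truncation levels follow Chernozhukov et al. (2026). The fourth-moment rate in Proposition 1 is of the type proved by Chernozhukov et al. (2022).

### 3.2. Bootstrap

Lopes and Masini (2026) compare the Gaussian laws with the sample and the population covariance. For this they assume that sums and differences of two coordinates are sub-Gaussian relative to their own variances. The conditions of CS do not imply this, and Lemma 5 does not need it. The preprint arXiv:2612.11551 also studies the Gaussian bootstrap over rectangles. We have not compared its bounds with ours, and we claim no priority for the rates.

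## 4. Counterexamples

In all three examples $K=2$, $L=1$ and $\mu=0$, and the variables introduced are independent. The letter $g$ denotes a standard normal variable. The letter $\chi$ denotes a variable equal to $\pm1$ with probability $\lambda/(2n)$ each and to $0$ otherwise.

### 4.1. The third bound

For fixed $q\ge4$, $s$, $B_n$ and $N$, the third bound of CS is $O(n^{-1/2}\log n)$. Take $\lambda=1/\log n$ and

$$V_{1,i}=(g_i,\ g_i+n^{1/q}\chi_i),\qquad V_{2,i}=(g_i',g_i').$$

Use the rows $(1,0,-1,0)$ and $(0,-1,0,1)$, each twice. Then (A1)–(A3), (M$\sigma$) and (E3$\sigma$) hold with fixed constants, and the variances are bounded.

Here $T_n=\max(G,-G-n^{1/q-1/2}\sum_i\chi_i)$ with $G\sim N(0,2)$. The event that one $\chi_i$ equals $1$ and the others vanish gives $P(T_n\le0)\ge c\lambda n^{1/q-1/2}$. With probability at least $1-\lambda$ all $\chi_i$ vanish. In that case $T_n^e$ is the absolute value of a nondegenerate normal variable, so $P_e(T_n^e\le0)=0$. Hence, with probability tending to one,

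$$KD\ge c\,n^{1/q-1/2}/\log n .$$

For Gaussian approximation this obstruction is known. See Chernozhukov et al. (2026) and the nearly antipodal example attributed to Su and Zhao in arXiv:2612.39623.

### 4.2. The constant in the first two bounds

CS state that this constant depends only on $b$, although their proof also absorbs a ratio $\kappa$ of standard deviations into it. Take $\lambda=1$, random signs $\eta_i,\eta_i'$, and

$$V_{1,i}=\sqrt n(\eta_i+\chi_i,\ \eta_i),\qquad V_{2,i}=(\eta_i',\eta_i').$$

Let every row be $(1,-1,-1,1)$. Then $b=1$, $s=4$, and the hypotheses of both bounds hold with fixed $B_n$. With probability at least $1/4$ we have $T_n^e=0$, whereas $P(T_n>0)\ge1/(2e)$. So the dependence on $\kappa$ cannot be dropped.

### 4.3. The fourth bound

The fourth bound of CS is a constant multiple of

$$(s^2B_n\Lambda^{5/2}/\sqrt n)^{1/3}+(s^2B_n\Lambda\log n/\sqrt n)^{2/3}.\tag{1}$$

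Let $m=\lceil e^{\sqrt{\log n}}\rceil$, $r=\log m$, $a=r^{-5/4}$ and $\lambda=r^{-2}$. Take

$$V_{1,i}=(g_{ij}+a\sqrt n\chi_{ik})_{j,k\le m},\qquad V_{2,i}=0,\qquad A^{(1)}=\begin{pmatrix}I&-I\\I&-I\end{pmatrix}.$$

Conditions (M) and (E$\psi_1$) hold with $B_n=Ca\sqrt n/\log n$, and (1) tends to zero.

A column of $(\chi_{ik})$ has more than $r/\log r$ nonzero entries with probability at most $\lambda^{r/\log r}=m^{-2}$. Thus $P(T_n\le u)\to1$ for $u=\sqrt{2r}+ar/\log r$. On the other hand,

$$T_n^e=\max_j\frac1{\sqrt n}\sum_i(e_i-\bar e)g_{ij}+a\max_k\sum_i(e_i-\bar e)\chi_{ik}.$$

Given the multipliers, the first term is a maximum of $m$ independent centered normals with variance $1+O_P(n^{-1/2})$. It exceeds $\sqrt{2r}-r^{-1/3}$ with probability tending to one.

With probability tending to one, at least $n/r$ indices satisfy $e_i-\bar e\ge\sqrt{\log r}$. Put $k_0=\lfloor r/(5\log r)\rfloor$. A given column has $k_0$ ones at such indices and zeros elsewhere with conditional probability at least $\frac12(2r^3k_0)^{-k_0}\ge\frac12m^{-4/5}$. The columns are independent, so the second term is at least $ak_0\sqrt{\log r}$ with probability tending to one. Therefore $P(T_n^e\le u)\to0$, and $KD\to1$ in probability.

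## 5. Discussion and conclusion

The tests of CS have a bootstrap error of order $n^{-1/2}$, up to logarithms, for sub-Gaussian data with bounded $\kappa$, $s$ and $B_n$, even though their covariance matrices are always singular. Under polynomial moments this is no longer true. A single rare observation can move the distribution of the statistic by more than that, while a typical sample contains no such observation. We do not claim that the bounds of Theorem 2 are sharp.

## Appendix A. Technical conditions and the main theoretical result

Let $\sigma_j^2=n^{-1}\sum_iEX_{ij}^2$, $\bar\sigma=\max_j\sigma_j$ and $\kappa=\bar\sigma/\sqrt b$. For the largest admissible $b$, this is the ratio $\kappa$ in the proof of CS. Write $\|Y\|_{\psi_r}=\inf\{c>0:Ee^{|Y/c|^r}\le2\}$. Each condition below is imposed for all $i$ and $j$.

- (E1) $|X_{ij}|\le B_n\sigma_j$ a.s.
- (E$\psi_2\sigma$) $\|X_{ij}\|_{\psi_2}\le B_n\sigma_j$.
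- (E$\psi_1$) $\|X_{ij}\|_{\psi_1}\le B_n$.
- (E3) $E\max_j|X_{ij}|^q\le D_n^q$.
- (M) $n^{-1}\sum_iEX_{ij}^4\le B_n^2$.

Conditions (M$\sigma$) and (E3$\sigma$) are (M) and (E3) for $X_{ij}/\sigma_j$, with $D_n=B_n$. Put $a_n=s^2B_n\Lambda^{5/2}/\sqrt n$.

**Theorem 2.** *Assume (A1) and (A3). Below, $C$ is absolute and $C_b$ depends only on $b$.*

*(i) Under (E1) or (E$\psi_2\sigma$), with probability at least $1-1/(nN)$,*

$$KD\le C\kappa\,\frac{sB_n\Lambda^{3/2}\log n}{\sqrt n}.$$

*(ii) Under (M) and (E3) with $q>2$,*

$$E\,KD\le C_b\Big\{a_n^{1/3}+\Big(\frac{sD_n\Lambda^{3/2-1/q}}{n^{1/2-1/q}}\Big)^{2/3}\Big\}.$$

*(iii) Under (M) and (E$\psi_1$) with $s\ge1$,*

$$E\,KD\le C_b\Big\{a_n^{1/3}+\Big(\frac{sB_n\Lambda^{3/2}\log n}{\sqrt n}\Big)^{2/3}\Big\}.$$

*If also $N\ge n$ or $B_n\le\sqrt n/(\log n)^{5/2}$, the second term can be omitted, so $E\,KD$ is at most $C_b$ times (1).*

The power of $\Lambda$ in the second term of (iii) is the one given by Theorem 2.1(a) in the arXiv version of Koike (2020). Under the hypotheses of the false third bound, (ii) applies with $\bar\sigma^2B_n$ in place of $B_n$ and $D_n=\bar\sigma B_n$.

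## Appendix B. Proofs

Write $\|x\|=\max_j|x_j|$, $M(x)=\max_jx_j$, and $|x|$ for the Euclidean norm. The symbol $\lesssim$ hides an absolute constant. We freely use the inequalities of Hoeffding and Bernstein, the maximal inequalities they imply, and basic properties of Orlicz norms. Everything is reduced to the following statement about bounded vectors.

**Proposition 1.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^N$ be independent and centered, with $\|\xi_i\|\le\delta$ and $\max_j\sum_iE\xi_{ij}^4\le m_4$. Suppose that $\Sigma=\sum_i\operatorname{Cov}\xi_i$ has diagonal entries at least $1$. Let $Z\sim N(0,\Sigma)$ and $F(u)=P(M(Z)\le u)$. Take $\tau\ge\delta$ such that*

$$\tau^2\ge\delta^2\log n\quad\text{or}\quad\tau^4\ge m_4/\Lambda,$$

*and put $\varepsilon=\tau\Lambda^{3/2}$. Then $F$ is Lipschitz with constant $C\sqrt\Lambda$, and:*

*(a) $\sup_u|P(M(\sum_i\xi_i)\le u)-F(u)|\lesssim\varepsilon$.*

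*(b) For $x>0$, outside an event of probability at most $2e^{-x}/\varepsilon+e^{-c/\delta^2}$,*

$$\sup_u\Big|P_e\Big(M\Big(\sum_ie_i\xi_i\Big)\le u\Big)-F(u)\Big|\lesssim\varepsilon+\delta\Lambda\sqrt x+\frac{\delta^2\sqrt\Lambda}{\tau}x .$$

### B.1. Reduction to bounded vectors

**Proof of Theorem 2.** Since $KD\le1$, we may assume that the rate in question is below a small constant. Stack the vectors $2A^{(l)}X_i/\sqrt{bn}$ into $\tilde X_i\in\mathbb R^N$. The coordinates of $W=\sum_i\tilde X_i$ have variance at least $4$. Up to a common factor,

$$T_n^0=M(W),\qquad T_n^e=M\Big(\sum_ie_i\tilde X_i-\bar eW\Big).$$

We will split $\tilde X_i=\xi_i+r_i$, where $\xi_i$ is a recentered truncation. Put

$$\Delta=\Big\|\sum_ir_i\Big\|+\Big\|\sum_ie_ir_i-\bar eW\Big\|.$$

Let $\rho$ and $\rho_e$ be the suprema in Proposition 1(a) and (b). Comparing both statistics with the Lipschitz function $F$ gives, for every $w>0$,

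$$KD\le\rho+\rho_e+C\sqrt\Lambda\,w+P(\Delta>w)+P_e(\Delta>w).\tag{2}$$

*Part (i).* By (A1), $\|\tilde X_{ij}\|_{\psi_2}\le\gamma:=3\kappa sB_n/\sqrt n$. The variance bound gives $\gamma\ge n^{-1/2}$, so we may assume $n\ge3$. Set

$$r^\circ_{ij}=\tilde X_{ij}1\{|\tilde X_{ij}|>\gamma\sqrt{2\log n}\},\qquad r_i=r_i^\circ-Er_i^\circ,\qquad\delta=2\gamma\sqrt{2\log n}.$$

Since $yz/2\le y^2/8+z^2/2$,

$$Ee^{(1+|e_i|)|r^\circ_{ij}|/(2\gamma)}\le1+Ee^{(1+|e_i|)^2/8}\,E\big[e^{\tilde X_{ij}^2/(2\gamma^2)};r^\circ_{ij}\ne0\big]\le1+C/n .$$

Hence $|Er^\circ_{ij}|\lesssim\gamma/n$ and, by independence, $\|\sum_i(1+|e_i|)|r_{ij}|\|_{\psi_1}\lesssim\gamma$. Also $\|\bar eW_j\|_{\psi_1}\le\|\bar e\|_{\psi_2}\|W_j\|_{\psi_2}\lesssim\gamma$. As $\gamma$ is small, the coordinates of $\sum_i\xi_i$ have variance at least $1$.

A union bound gives $P(\Delta>w)\le(nN)^{-3}$ for $w=C\gamma\log(nN)$. By Markov's inequality, $P_e(\Delta>w)\le1/n$ outside an event of probability $(nN)^{-2}$.

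Apply Proposition 1 with $\tau=\delta\sqrt{\log n}$ and $x=3\log(nN)\lesssim\Lambda\log n$. Then $\varepsilon\asymp\gamma\Lambda^{3/2}\log n$, and every term in (2) is $\lesssim\varepsilon$. Since $\varepsilon\ge n^{-1/2}$ and $\delta^{-2}=\Lambda^3\log n/\varepsilon^2$ with $\varepsilon$ small, the exceptional probabilities sum to at most $4(nN)^{-2}\le1/(nN)$.

*Part (ii).* Let $\delta=4sD_nb^{-1/2}n^{1/q-1/2}\Lambda^{-1/q}$, so that $\sum_iE\|\tilde X_i\|^q\le(\delta/2)^q\Lambda$. Let $r_i$ be $\tilde X_i1\{\|\tilde X_i\|>\delta/2\}$ minus its mean. Then

$$\sum_iE\|r_i\|\lesssim\delta\Lambda,\qquad\sum_iE\|r_i\|^2\lesssim\delta^2\Lambda .$$

By independence, $E(\sum_i(1+|e_i|)\|r_i\|)^2\lesssim\delta^2\Lambda^2$. Hoeffding's inequality gives $E\bar e^2\|\sum_i\xi_i\|^2\lesssim\delta^2\Lambda$. Thus $E\Delta^2\lesssim\delta^2\Lambda^2$, and again the truncated variances are at least $1$. By (A1), (M) and Jensen's inequality, we may take $m_4=Cs^4B_n^2/(b^2n)$.

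Choose $\tau=\max\{\delta,(m_4/\Lambda)^{1/4}\}$, $x=2\log(1/\varepsilon)$ and $w=\varepsilon^{2/3}/\sqrt\Lambda$. Then (2) and Chebyshev's inequality yield

$$E\,KD\lesssim\varepsilon\log(1/\varepsilon)+\varepsilon^{2/3}\lesssim(m_4\Lambda^5)^{1/6}+(\delta\Lambda^{3/2})^{2/3}.$$

This is (ii), and no constant depends on $q$.

*Part (iii).* For $q=2+\log n$, a union bound shows that (E$\psi_1$) implies (E3) with $D_n=CB_n(\Lambda+\log n)$. Apply (ii), using $n^{1/q}\le e$ and $sB_n\Lambda^{5/2}/\sqrt n\le a_n\le1$. This gives the displayed bound.

If $\Lambda\ge\log n$, its second term is at most $a_n^{2/3}$. If $\Lambda<\log n$ and $B_n\le\sqrt n/(\log n)^{5/2}$, then $B_n\sqrt\Lambda(\log n)^2\le\sqrt n$, which says exactly that the second term is at most $a_n^{1/3}$. □

**Proof of Theorem 1.** Return to the original scale. The preceding proof gives continuous distribution functions $F_n$ that uniformly approximate the law of $T_n^0$ and, in probability, the conditional law of $T_n^e$. For each small $\eta>0$, therefore, $Q_\alpha$ lies between the $(1-\alpha\mp\eta)$-quantiles of $F_n$ with probability tending to one. Under $H_0$ we have $T_n=T_n^0$, and the first claim follows.

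Let $v^2$ be the largest variance in (A3). Truncation does not increase variances, so $Q_\alpha=O_P(v\sqrt\Lambda)$. Also $T_n\ge\sqrt n\max_{l,j}[A^{(l)}\mu]_j-O_P(v)$. In case (i) we have $v\lesssim\sqrt b\,\kappa sB_n$, and in the other cases $v^2\le s^2B_n$. Thus $v\sqrt\Lambda=o(\sqrt n)$, which proves the second claim. □

### B.2. Smoothing and anti-concentration

It remains to prove Proposition 1. We may assume $\varepsilon\le c_0$, a small absolute constant. Divide each coordinate by its standard deviation. This preserves the bounds $\delta$ and $m_4$, and turns each event $\{M\le u\}$ into an orthant. So from now on $\Sigma_{jj}=1$, and all estimates are uniform in the corner $y\in\mathbb R^N$ of the orthant. Write $Z=Ug$, where $g$ is standard normal in $\mathbb R^N$ and $U$ has unit rows $u_j$.

Define

$$\Phi(x)=\log\Big(1+\sum_je^{x_j/\tau}\Big),\qquad f=\pi_0=e^{-\Phi},\qquad\pi_j=e^{x_j/\tau}\pi_0,$$

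$$h_j=-\partial_jf=\pi_0\pi_j/\tau,\qquad h=\sum_jh_j\le1/\tau .$$

Note that $h_j(x)\le\varrho(x_j)$, where $\varrho(r)=\tau^{-1}e^{r/\tau}(1+e^{r/\tau})^{-2}$ is a probability density.

Let $\zeta_j=\tau\log(E_0/E_j)$, with $E_0,\dots,E_N$ standard exponentials independent of each other and of everything else. Conditioning on $E_0$ gives $f(x)=P(M(x+\zeta)\le0)$. Each $\zeta_j$ has density $\varrho$, so $E\|\zeta\|\lesssim\tau\Lambda$.

With $v_0=0$, the Hessian form of $\Phi$ satisfies

$$\frac1\tau\sum_jh_jv_j^2\le\Phi''[v]=\frac1{\tau^2}\sum_{0\le j<k\le N}\pi_j\pi_k(v_j-v_k)^2\le\frac{\|v\|^2}{\tau^2}.\tag{3}$$

The derivative $f^{(4)}[z,z,v,v]$ is $\pi_0\tau^{-4}$ times a fixed linear combination of products of $\pi$-moments of $(z_j,v_j)$, each product of total degree four. Hölder's inequality gives

$$|f^{(4)}[z,z,v,v]|\lesssim\tau^{-3}\sum_jh_j(z_j^4+v_j^4).\tag{4}$$

Call a nonnegative function $G$ *stable* if $G(x+z)\le e^{C\|z\|/\tau}G(x)$ for all $x,z$, with $C$ absolute. The functions $\pi_j$, $h_j$ and $\Phi''[v]$ are stable with $C=4$.

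We now define the path. Let $v_i=\theta_i\xi_i$, where either all $\theta_i=1$ or all $\theta_i=e_i$. For $t\in[0,1]$ take independent Bernoulli variables $\eta_i$ with mean $\nu(t)=(1-t)/(1+t)^2$, and an independent copy $Z'$ of $Z$. Put

$$W_t=(1+t)\sum_i\eta_iv_i,\qquad Y_t=W_t+\sqrt{t/2}\,Z'.$$

Then $\operatorname{Cov}Y_t=(1-t/2)\Sigma$. Let $Y_t^i$ be $Y_t$ without its $i$-th summand. That summand has norm at most $2|\theta_i|\tau$, and $\theta_i$ is independent of $Y_t^i$. Hence

$$EG(Y_t^i-y)\asymp EG(Y_t-y)\quad\text{for stable }G.\tag{5}$$

**Lemma 1.** *Let $Y$ be $Y_t$, or any centered Gaussian vector with variances in $[1/2,2]$. Then $Eh(Y-y)\lesssim\sqrt\Lambda$. Consequently $E\varrho(Y_j-y_j)\lesssim\sqrt\Lambda$, the density of $M(Y+\zeta-y)$ is $\lesssim\sqrt\Lambda$, and*

$$|P(Y\le y)-Ef(Y-y)|\lesssim\varepsilon.\tag{6}$$

**Proof.** For a summand $z_i=(1+t)\eta_iv_i$ of $Y=Y_t$, centering, (3) and (5) give

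$$\tau E\,z_i\cdot\nabla\Phi(Y-y)=\tau\int_0^1E\Phi''(Y^i-y+rz_i)[z_i]\,dr\gtrsim\sum_jEz_{ij}^2\,Eh_j(Y-y).$$

Here we used stability and $E\theta_i^2e^{-8|\theta_i|}\gtrsim1$. Gaussian integration by parts gives the same inequality for the Gaussian part of $Y$. Summing, we obtain

$$Eh(Y-y)\lesssim E\sum_j\pi_j(Y-y)Y_j\le E\|Y\|\lesssim\sqrt\Lambda .$$

The last step uses Bernstein's inequality and $\delta\Lambda\le1$.

Letting all other coordinates of $y$ tend to infinity gives the bound for $\varrho$. The density of $M(Y+\zeta-y)$ at $u$ is $Eh(Y-y-u\mathbf 1)$. Since $\|\zeta\|\le2E\|\zeta\|$ with probability at least $1/2$, it follows that

$$P(|M(Y-y)|\le r)\lesssim\sqrt\Lambda(r+\tau\Lambda).$$

The left side of (6) is at most $P(|M(Y-y)|\le\|\zeta\|)$, and conditioning on $\zeta$ finishes the proof. □

For Gaussian $Y$ the argument works for every $\tau>0$. Letting $\tau\to0$ gives Nazarov's inequality $P(Z\le y+w\mathbf 1)-P(Z\le y)\lesssim w\sqrt\Lambda$. The original standard deviations were at least $1$, so $F$ has the stated Lipschitz constant.

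### B.3. Derivatives after Gaussian smoothing

For $t>0$ let $f_t(x)=Ef(x+\sqrt tZ)$, and define $h_{j,t}$ and $h_t$ in the same way. Introduce the following quadratic forms in $v$, which depend on $x$:

$$H_j[v]=-\partial_v^2\log h_{j,t},\qquad J[v]=\sum_jh_{j,t}\{(\partial_v\log h_{j,t})^2+H_j[v]\}.$$

**Lemma 2.** *For each $v$, the function $J[v]$ is nonnegative and stable. Moreover,*

$$|f_t'''[z,v,v]|\le\|z\|J[v],\qquad|f_t^{(4)}[z,z,v,v]|\lesssim\tau^{-1}\|z\|^2J[v].$$

**Proof.** Fix $j$. Let $\mathsf m_x=e^{-\Psi(g)}dg$ be the probability measure proportional to $h_j(x+\sqrt tUg)e^{-|g|^2/2}dg$. Up to a constant, $\log h_j=x_j/\tau-2\Phi$. Evaluating derivatives of $\Phi$ at $x+\sqrt tUg$, we get

$$H_j[v]=2E_{\mathsf m_x}\Phi''[v]-\operatorname{Var}_{\mathsf m_x}(2\partial_v\Phi).$$

Let $\mathcal Lw=\sum_k\partial_k^2w-\nabla\Psi\cdot\nabla w$. The functions $\mathcal Lw$ with $w\in C_c^\infty$ are dense among the centered functions in $L^2(\mathsf m_x)$. Indeed, a function $G$ orthogonal to all of them solves $\mathcal LG=0$ and is smooth by elliptic regularity. Then $\int|\nabla(\chi G)|^2d\mathsf m_x=\int|\nabla\chi|^2G^2d\mathsf m_x$ for every cutoff $\chi$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $G$ is constant.

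It follows that $\operatorname{Var}G=\sup_w\{-2E\,G\mathcal Lw-E(\mathcal Lw)^2\}$. Integration by parts gives $-E\,G\mathcal Lw=E\nabla G\cdot\nabla w$ and Bochner's identity

$$E(\mathcal Lw)^2=E\{\|\nabla^2w\|_{HS}^2+\Psi''[\nabla w]\}.$$

Take $G=2\partial_v\Phi$, use $\Psi''=I+2tU^T\Phi''U$, and complete the square:

$$H_j[v]=\inf_{w\in C_c^\infty}E_{\mathsf m_x}\big\{\|\nabla^2w\|_{HS}^2+|\nabla w|^2+2\Phi''[v-\sqrt tU\nabla w]\big\}.$$

Thus $H_j\ge0$, and $w=0$ gives $H_j[v]\le2\|v\|^2/\tau^2$. The density of $\mathsf m_x$ and the integrand are stable in $x$, uniformly in $w$. So $H_j[v]$ is stable.

Put $a=\partial_v\log h_{j,t}$. Stability and the Cauchy–Schwarz inequality for $H_j$ give

$$|\partial_zh_{j,t}|\lesssim\frac{\|z\|}\tau h_{j,t},\qquad|\partial_zH_j[v]|\lesssim\frac{\|z\|}\tau H_j[v],\qquad|\partial_za|\lesssim\frac{\|z\|}\tau\sqrt{H_j[v]}.$$

Therefore

$$|\partial_z\{h_{j,t}(a^2\pm H_j[v])\}|\lesssim\tau^{-1}\|z\|\,h_{j,t}(a^2+H_j[v]).$$

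The plus sign shows that $J[v]$ is stable. The derivative bounds follow from the minus sign, because $\partial_zf_t=-\sum_jz_jh_{j,t}$ and $\partial_v^2h_{j,t}=h_{j,t}(a^2-H_j[v])$. □

Let $\mathcal J(x)=\sum_iEJ(x)[\xi_i]$ be the trace of $J(x)$ against $\Sigma$.

**Lemma 3.** *For $Y$ as in Lemma 1 and every $t>0$, we have $E\mathcal J(Y-y)\lesssim\Lambda^{3/2}/t$.*

**Proof.** With $\Delta_\Sigma=\sum_{k,l}\Sigma_{kl}\partial_k\partial_l$,

$$\mathcal J=2\sum_j\frac{|U^T\nabla h_{j,t}|^2}{h_{j,t}}-\Delta_\Sigma h_t .$$

*First term.* We have $\sqrt t\,U^T\nabla h_{j,t}(x)=E[g\,h_j(x+\sqrt tUg)]$. Choose a plane containing this vector and $u_j$. Let $g_1=u_j\cdot g$ and $g_2$ be orthonormal coordinates of $g$ in that plane. By Cauchy–Schwarz,

$$\begin{aligned}t\frac{|U^T\nabla h_{j,t}(x)|^2}{h_{j,t}(x)}&\le E[(g_1^2+g_2^2)h_j(x+\sqrt tUg)]\\&\le2\Lambda h_{j,t}(x)+E[(g_1^2+g_2^2-2\Lambda)_+\,\varrho(x_j+\sqrt tg_1)].\end{aligned}$$

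The last expression does not depend on the plane, and $E(g_1^2+g_2^2-2\Lambda)_+=2e^{-\Lambda}\le1/N$. Put $x=Y-y$, sum over $j$ and apply Lemma 1. The expected total is $\lesssim\Lambda^{3/2}$.

*Second term.* For a fixed law of $Y$, its expectation is continuous in $\Sigma$. So we may assume that the $u_j$ are linearly independent. Let $\Gamma(r)=P(Z\le r)$, with subscripts denoting partial derivatives. Let $\phi_1,\phi_2$ be the standard normal densities in one and two dimensions. Then

$$\Gamma_k(r)=\phi_1(r_k)P(Z_l-\Sigma_{kl}Z_k\le r_l-\Sigma_{kl}r_k\text{ for all }l\ne k).$$

Differentiating along the $k$-th column of $\Sigma$ gives $\sum_l\Sigma_{kl}\Gamma_{kl}=-r_k\Gamma_k$. Hence $\Delta_\Sigma\Gamma=-\sum_kr_k\Gamma_k$, and

$$-\Delta_\Sigma\sum_k\Gamma_k=\sum_k(1-r_k^2)\Gamma_k+\mathcal R,\qquad\mathcal R(r)=\sum_{k<l}(r_k+r_l)(1-\Sigma_{kl})\Gamma_{kl}(r).$$

Since $f_t(x)=E\Gamma(-(x+\zeta)/\sqrt t)$, we obtain

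$$-\Delta_\Sigma h_t(x)\le t^{-1}h_t(x)+t^{-3/2}E\mathcal R(-(x+\zeta)/\sqrt t).\tag{7}$$

To bound $\mathcal R(r)$, let $\mathcal P=\{g:Ug\le r\}$ and fix $k<l$. Let $\vartheta$ be the angle between $u_k$ and $u_l$, and $\Pi_{kl}$ the projection on their span. Let $z$ be the point of this span with $u_k\cdot z=r_k$ and $u_l\cdot z=r_l$. Put $g^*=z+g-\Pi_{kl}g$. Then

$$\Gamma_{kl}(r)=\frac{\phi_2(z)}{\sin\vartheta}P(g^*\in\mathcal P),\qquad r_k+r_l\le2|z|\cos(\vartheta/2).$$

As $1-\Sigma_{kl}=\sin\vartheta\tan(\vartheta/2)$, the $(k,l)$ term of $\mathcal R$ is at most $\vartheta|z|\phi_2(z)P(g^*\in\mathcal P)$.

Put $R_{kl}=|z|+\sqrt\Lambda$. Let $\mathcal A_{kl}$ be the event that $g^*\in\mathcal P$ and that $g-g^*$ is a combination of $u_k,u_l$ with positive coefficients and length at most $1/R_{kl}$. The second requirement places $\Pi_{kl}g$ in a sector of area $\vartheta/(2R_{kl}^2)$, on which $\phi_2\ge e^{-3/2}\phi_2(z)$. Since $g^*$ and $\Pi_{kl}g$ are independent, the $(k,l)$ term is $\lesssim R_{kl}^3P(\mathcal A_{kl})$.

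On $\mathcal A_{kl}$, the vector $g-g^*$ is an outer normal to $\mathcal P$ at $g^*$, so $g^*$ is the point of $\mathcal P$ nearest to $g$. By linear independence, the events $\mathcal A_{kl}$ are therefore disjoint. On each of them,

$$0<M(Ug-r)\le\Lambda^{-1/2},\qquad R_{kl}\le R:=2\sqrt\Lambda+\max_{k<l}|\Pi_{kl}g|.$$

Consequently

$$\mathcal R(r)\lesssim E\big[R^3\,1\{0<M(Ug-r)\le\Lambda^{-1/2}\}\big].$$

Substitute $r=-(Y-y+\zeta)/\sqrt t$, with $g$ independent of $(Y,\zeta)$. Given $g$, Lemma 1 bounds the probability of this event by $C\sqrt\Lambda\sqrt{t/\Lambda}$. A union bound gives $ER^3\lesssim\Lambda^{3/2}$. So the right side of (7), at $x=Y-y$, has expectation $\lesssim\Lambda^{3/2}/t$. □

### B.4. Interpolation

**Lemma 4.** *For both choices of the $\theta_i$, we have $|Ef(\sum_i\theta_i\xi_i-y)-Ef(Z-y)|\lesssim\varepsilon$.*

**Proof.** The two expectations are the values of $\Xi(t)=Ef(W_t+\sqrt tZ-y)$ at $t=0$ and $t=1$. Differentiate, then split $\sqrt tZ$ into two independent halves and integrate out one of them. With $G=f_{t/2}(\cdot-y)$, $a=1+t$ and independent copies $\xi_i'$ of $\xi_i$,

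$$\Xi'(t)=\sum_iE\Big[\nu'\{G(Y_t^i+av_i)-G(Y_t^i)\}+\nu\,G'(Y_t^i+av_i)[v_i]+\tfrac12G''(Y_t)[\xi_i',\xi_i']\Big].$$

Expand each term at $Y_t^i$, with a remainder involving $G^{(4)}$. Terms linear in $v_i$ have mean zero. The quadratic terms cancel because $(\nu a^2)'=-1$. The cubic term $EG'''(Y_t^i)[v_i,v_i,v_i]$ has coefficient $(\nu a^3)'/6=-t/3$. By Lemmas 2 and 3, applied at $t/2$, and by (5), the cubic terms total at most

$$Ct\delta\sum_iEJ(Y_t^i-y)[\xi_i']\lesssim t\delta\,E\mathcal J(Y_t-y)\lesssim\delta\Lambda^{3/2}.$$

The remainders are bounded multiples of averages of $G^{(4)}(Y_t^i+rv_i)[v_i,v_i,v,v]$, with $0\le r\le2$ and $v\in\{v_i,\xi_i'\}$. Bound them either by Lemma 2 or by (4) averaged over the Gaussian smoothing. In both cases stability moves the base point to $Y_t^i$ at the cost of a factor $e^{C|\theta_i|}$, and $E(1+\theta_i^4)e^{C|\theta_i|}\lesssim1$. Independence, (5), and Lemmas 3 and 1 then give

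$$|\Xi'(t)|\lesssim\delta\Lambda^{3/2}+\min\Big\{\frac{\delta^2\Lambda^{3/2}}{\tau t},\ \frac{m_4\sqrt\Lambda}{\tau^3}\Big\}.$$

If $\tau^4\ge m_4/\Lambda$, the right side is $\lesssim\varepsilon$. Otherwise $\tau^2\ge\delta^2\log n$, and the first entry of the minimum integrates to at most $\varepsilon$ over $[1/n,1]$. Unit variances imply $1/n\le\delta^2$ and allow us to take $m_4=\delta^2$. So the second entry integrates to at most $\delta^4\sqrt\Lambda/\tau^3\le\varepsilon$ over $[0,1/n]$. □

### B.5. Concentration of the bootstrap

Let $S=\sum_ie_i\xi_i$ and $\Theta=E_ef(S-y)\in[0,1]$. Let $\mathcal E$ be the event that $\sum_i\xi_{ij}^2\in[1/2,2]$ for every $j$. Bernstein's inequality and $\delta^2\Lambda\le c_0^2$ give $P(\mathcal E^c)\le e^{-c/\delta^2}$, where $c$ does not depend on $c_0$ once $c_0$ is small. On $\mathcal E$, Lemma 1 applies to $S$ given the data.

**Lemma 5.** *For $x>0$, with probability at least $1-2e^{-x}$,*

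$$|\Theta-E\Theta|\lesssim\delta\Lambda\sqrt x+\delta^2\sqrt\Lambda\,x/\tau .$$

**Proof.** Let $\Theta_i$ be $\Theta$ with $\xi_i$ replaced by zero. The signed Mills ratio $\omega(r)=\operatorname{sgn}(r)P(e_1>|r|)/\phi_1(r)$ is odd and bounded by $\sqrt{\pi/2}$. For $G$ with bounded continuous derivative, Fubini's theorem gives $EG(e_1)-G(0)=E\omega(e_1)G'(e_1)$. Hence

$$\Theta-\Theta_i=-\sum_j\xi_{ij}E_e[\omega(e_i)h_j(S-y)].\tag{8}$$

Since $\omega(e_i)$ is centered, we may subtract $h_j(S-e_i\xi_i-y)$ from $h_j(S-y)$ in (8). Stability and Lemma 1 then give

$$|\Theta-\Theta_i|\lesssim\delta^2\sqrt\Lambda/\tau\quad\text{on }\mathcal E.\tag{9}$$

Next fix the data and a unit vector $a\in\mathbb R^n$. By (8),

$$\sum_ia_i(\Theta-\Theta_i)=-\sum_jE_e[h_j(S-y)\Omega_j],\qquad\Omega_j=\sum_ia_i\xi_{ij}\omega(e_i).$$

By Hoeffding's inequality, any partial sum $\Omega'$ of $\Omega_j$ satisfies $P_e(|\Omega'|>r)\le2e^{-r^2/(\pi\delta^2)}$. In particular, the displayed quantity is always at most $\tau^{-1}E_e\|\Omega\|\lesssim\sqrt\Lambda$.

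On $\mathcal E$ we can do better. For each $j$, split the indices $i$ into two sets, each carrying at least $1/8$ of the sum $\sum_i\xi_{ij}^2$. This is possible because $\delta$ is small. Let $\Omega'$ be the part of $\Omega_j$ from one set. Given the multipliers in that set, $S_j$ has a density bounded by an absolute constant. Since $h_j(x)\le\varrho(x_j)$ and $\int\varrho=1$, the choice $r=2\delta\sqrt\Lambda$ gives

$$E_e[h_j(S-y)|\Omega'|]\le rE_eh_j(S-y)+CE_e(|\Omega'|-r)_+\le rE_eh_j(S-y)+C\delta/N.$$

Sum over the two sets and over $j$, apply Lemma 1, and maximize over $a$. Altogether,

$$\sum_i(\Theta-\Theta_i)^2\lesssim\delta^2\Lambda^2+\Lambda1_{\mathcal E^c}.\tag{10}$$

We now use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $\Theta$ is a bounded function of independent variables and $\Theta_i$ does not depend on the $i$-th of them, then for all real $\lambda$,

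$$\lambda E\Theta e^{\lambda\Theta}-Ee^{\lambda\Theta}\log Ee^{\lambda\Theta}\le\sum_iE\big[e^{\lambda\Theta}\varphi(-\lambda(\Theta-\Theta_i))\big],\qquad\varphi(r)=e^r-1-r.$$

Take $|\lambda|\le\tau/(\delta^2\sqrt\Lambda)$, so that $|\lambda|\le c_0/\delta^2$. We have $\varphi(r)\le r^2e^{|r|}$ and $\Theta,\Theta_i\in[0,1]$. By (9) and (10), for small $c_0$ the right side is at most

$$C\lambda^2\{\delta^2\Lambda^2+\Lambda e^{2|\lambda|}P(\mathcal E^c)\}Ee^{\lambda\Theta}\lesssim\lambda^2\delta^2\Lambda^2Ee^{\lambda\Theta}.$$

Thus the derivative of $\lambda^{-1}\log Ee^{\lambda\Theta}$ is at most $C\delta^2\Lambda^2$. Integrating from zero gives $\log Ee^{\lambda(\Theta-E\Theta)}\lesssim\lambda^2\delta^2\Lambda^2$ in this range of $\lambda$. Chernoff's bound completes the proof. □

**Proof of Proposition 1.** The Lipschitz bound was obtained after Lemma 1. Part (a) follows from Lemma 4 with $\theta_i=1$ and from (6) for $Y_0$ and $Z$.

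For (b), Lemma 4 with $\theta_i=e_i$ and (6) give $|E\Theta-P(Z\le y)|\lesssim\varepsilon$. On $\mathcal E$, (6) also gives $|P_e(S\le y)-\Theta|\lesssim\varepsilon$. Choose at most $1/\varepsilon$ points at which the continuous function $F$ takes the values $\varepsilon,2\varepsilon,\dots$ in $(0,1)$. Apply Lemma 5 to the corresponding orthants and take a union bound. Monotonicity of the two distribution functions extends the estimate to every $u$, at an additional cost of $\varepsilon$. □
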